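# Don't Differentiate Twice! Unique Optimal Points for Stochastic Quantization of Weibull Values via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased stochastic quantization compresses activations and gradients, and its variance depends on where the quantization points are placed. The TINYSCRIPT method of Fu et al. (2020) rests on the following theorem: for a Weibull density on a bounded range, with the two end points and the number of points fixed, the variance has exactly one stationary point, which is its only minimizer. For shape $k<1$ the density is not log-concave, so the standard uniqueness results do not apply.

In this work, we give a short, self-contained proof for every shape $k>0$. We compare two stationary points at the coordinate where their ratio is largest, and one application of Jensen's inequality yields a contradiction. The proof needs no second derivative, no induction on the number of points, and no incomplete gamma function.

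## 1. Introduction

Training a deep network requires storing activations and exchanging gradients, and both become cheaper when each value is encoded in a few bits. A common encoding fixes a small set of quantization points and rounds each value at random to one of its two neighbors. If $x$ lies between consecutive points $a<b$, the unbiased rule is

$$\tilde x=\begin{cases} a, & \text{with probability } (b-x)/(b-a),\\ b, & \text{with probability } (x-a)/(b-a),\end{cases}$$

and its variance is $(b-x)(x-a)$.

Fu et al. (2020) model the magnitudes of the values by a Weibull distribution with shape $0<k\le 1$, and choose the points by running gradient descent on the expected variance. Their Theorem 1 underpins this search by showing that the only stationary point is the global minimizer. We take it as the main theorem of that paper. Their other theorems, on the tails of network units and on the convergence of SGD, are separate and are not treated here.

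Uniqueness theorems in scalar quantization usually assume a log-concave density. For $k<1$, however, the Weibull density $p$ is strictly log-*convex*:

$$(\log p)''(x)=(1-k)x^{-2}+k(1-k)x^{k-2}>0.$$

This raises a question: *which property of the Weibull distribution forces uniqueness?* Our answer is that dilating the argument of the tail function $S(x)=e^{-x^k}$ raises it to a power:

$$S(cx)=S(x)^{c^k}\qquad(c>0,\ x\ge 0). \tag{1}$$

Our contributions are as follows.

* We prove the theorem of Fu et al. for all $k>0$, all finite ranges and all numbers of points. Beyond first-order calculus and compactness, the proof uses only Equation 1 and the strict convexity of $y\mapsto y^q$ for $q>1$.
* We show that the same argument covers gamma, log-normal and Lomax densities on a bounded range. With a translation in place of the dilation, it also proves the known result for log-concave densities under squared error.

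## 2. Related Works

We review the closest results and identify the ideas that we borrow.

**Adaptive Stochastic Quantization** The theorem proved here is due to Fu et al. (2020). Xu et al. (2020) and Faghri et al. (2020) derive the optimality condition for one point given its two neighbors, for general distributions. Our Equation 4 is a form of that known condition. To our knowledge, the only earlier proof of uniqueness for $0<k<1$ is that of Fu et al. It does not appear in their main text, and we have not had access to their supplementary material. We therefore cannot compare the two proofs step by step, and we use none of their results.

**Dual Quantization** In numerical probability, the same rounding scheme is called dual quantization. Pagès & Wilbertz (2012) prove that optimal grids exist. The closest uniqueness proof is that of Jourdain & Pagès (2021), who treat log-concave densities on a compact interval under $L^r$ error for every $r\ge1$. This is the dual counterpart of a theorem of Trushkin (1982). They compute the Hessian at a stationary point, prove it positive definite with a Gershgorin-type lemma, and exclude a second stationary point with a mountain pass lemma. Within the range $0<k\le1$, their theorem covers only $k=1$. For squared error, our argument replaces all three steps by one chain of inequalities.

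**Optimal Knots and Partitions** Barrow et al. (1978) use topological degree to prove uniqueness of best approximations by piecewise linear splines with free knots, for convex functions with a log-concave second derivative. Mease & Nair (2006) connect uniqueness of optimal partitions to likelihood ratio orderings. The hypotheses of our Theorem 2 are likelihood ratio conditions of a similar kind.

**Monotone Maps and Means** Comparing two positive solutions at their largest ratio is a classical device for monotone sublinear equations (Krasnosel'skii, 1964; Yates, 1995; Kennan, 2001). Comparing generalized means through Jensen's inequality is also classical (Hardy et al., 1952). Our contribution is the observation that these two devices together settle the Weibull problem.

## 3. Methodology

We first state the theorem, and then prove it in three steps.

### 3.1. Overview and Problem Formulation

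Fix a shape $k>0$, a bound $0<M<\infty$ and an integer $m\ge1$. Let

$$S(x)=e^{-x^k},\qquad p(x)=-S'(x)=kx^{k-1}e^{-x^k}.$$

As in Fu et al. (2020), we take unit scale and work on the non-negative side; our $m$ is their $\hat n$. The domain and the expected variance are

$$\mathcal D=\{\boldsymbol s:\ 0=s_0<s_1<\dots<s_m=M\},$$

$$V(\boldsymbol s)=\sum_{t=0}^{m-1}\int_{s_t}^{s_{t+1}}(s_{t+1}-x)(x-s_t)\,p(x)\,dx. \tag{2}$$

A point of $\mathcal D$ is *stationary* if $\partial V/\partial s_t=0$ for $1\le t\le m-1$.

**Theorem 1.** [Theorem 1 of Fu et al. (2020), stated there for $k\le1$] *For every $k>0$, $0<M<\infty$ and $m\ge1$, the function $V$ has exactly one stationary point $\boldsymbol s^*$ in $\mathcal D$. Moreover, $V(\boldsymbol s)>V(\boldsymbol s^*)$ for every other $\boldsymbol s\in\mathcal D$.*

For $m=1$ the domain is a single point, so we assume $m\ge2$.

### 3.2. Stationarity as Averaging

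The factor $(s_{t+1}-x)(x-s_t)$ vanishes at both ends of its interval. Integration by parts therefore turns the $t$-th term of Equation 2 into $\int_{s_t}^{s_{t+1}}(s_t+s_{t+1}-2x)S(x)\,dx$, and so

$$V(\boldsymbol s)=\sum_{t=0}^{m-1}(s_t+s_{t+1})\int_{s_t}^{s_{t+1}}S(x)\,dx-2\int_0^M xS(x)\,dx. \tag{3}$$

Since $S$ is continuous, we can differentiate:

$$\frac{\partial V}{\partial s_t}=\int_{s_{t-1}}^{s_{t+1}}S(x)\,dx-(s_{t+1}-s_{t-1})\,S(s_t).$$

Let $U$ be uniform on $(0,1)$. Then $\boldsymbol s\in\mathcal D$ is stationary if and only if

$$S(s_t)=\mathbb E\,S\big((1-U)s_{t-1}+Us_{t+1}\big),\qquad 1\le t\le m-1. \tag{4}$$

In words, the tail at each point equals the average of the tail between its two neighbors.

### 3.3. Uniqueness of the Stationary Point

Suppose that $\boldsymbol r\ne\boldsymbol s$ are both stationary. Exchanging them if necessary, we may assume

$$c:=\max_{1\le j\le m-1} r_j/s_j>1.$$

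Let $t$ attain this maximum. Then $r_t=cs_t$, and $r_j\le cs_j$ for all $j$, including the end points $j=0$ and $j=m$. Hence the variables

$$X=(1-U)s_{t-1}+Us_{t+1},\qquad Y=(1-U)r_{t-1}+Ur_{t+1}$$

satisfy $Y\le cX$. Put $q=c^k>1$. By Equations 1 and 4, and because $S$ is decreasing,

$$S(r_t)=\mathbb E\,S(Y)\ \ge\ \mathbb E\,S(cX)=\mathbb E\big[S(X)^q\big]\ >\ \big(\mathbb E\,S(X)\big)^q=S(s_t)^q=S(r_t). \tag{5}$$

The strict step is Jensen's inequality: $y\mapsto y^q$ is strictly convex, and $S(X)$ is not almost surely constant because $s_{t-1}<s_{t+1}$. Equation 5 is a contradiction, so there is at most one stationary point.

### 3.4. Existence of the Minimum

By Equation 3, $V$ is continuous on the compact set

$$\overline{\mathcal D}=\{\boldsymbol s:\ 0=s_0\le s_1\le\dots\le s_m=M\},$$

so it has a minimizer there. We show that every minimizer $\boldsymbol s$ lies in $\mathcal D$.

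Otherwise $\boldsymbol s$ has a repeated coordinate, and deleting one copy leaves Equation 2 unchanged. Take consecutive distinct points $a<b$ and insert a new point $z\in(a,b)$, which gives another element of $\overline{\mathcal D}$. The factor $(b-x)(x-a)$ is replaced by $(z-x)(x-a)$ on $(a,z)$ and by $(b-x)(x-z)$ on $(z,b)$. Both are strictly smaller and $p>0$, so $V$ strictly decreases, a contradiction.

Thus every minimizer lies in $\mathcal D$, which is open in the coordinates $s_1,\dots,s_{m-1}$, and is therefore stationary. By Section 3.3, the minimizer is unique and is the only stationary point. This proves Theorem 1. ∎

## 4. Analysis

The proof of Theorem 1 is complete, and nothing below is needed for it. Here we examine how much of the Weibull assumption it uses.

Equation 5 needs only that $S(cx)$ be a strictly convex function of $S(x)$. The slope of that function is $c\,p(cx)/p(x)$, which leads to the following statement. Its proof is in Appendix A.

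**Theorem 2.** *Let $0<M<\infty$ and $m\ge1$, and define $V$ by Equation 2 for a probability density $p$. The conclusion of Theorem 1 holds under either of the following assumptions:*

*(1) $p$ is positive and continuous on $(0,\infty)$, vanishes elsewhere, and $p(cx)/p(x)$ is strictly decreasing in $x>0$ for every $c>1$;*

*(2) $p$ is positive and log-concave on $(0,M)$ and vanishes elsewhere.*

**Remark 1.** *Case (1) includes the gamma, log-normal and Lomax densities. For these, $p(cx)/p(x)$ is proportional to $e^{-\beta(c-1)x}$, to $x^{-(\log c)/\sigma^2}$ and to $\big((\beta+x)/(\beta+cx)\big)^{\alpha+1}$ respectively, where $\alpha,\beta,\sigma>0$ are parameters of the distribution.*

**Remark 2.** *Case (2) is the squared-error case of the theorem of Jourdain & Pagès (2021), and only its proof is new here. That proof uses the translation $x\mapsto x+\delta$ in place of the dilation. For the Weibull density with $k<1$, the ratio $p(x+\delta)/p(x)$ is increasing, so a translation would make Jensen's inequality point the wrong way. This is why Section 3.3 compares ratios of points and not differences.*

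## 5. Conclusion and Possible Future Works

This work gives a short proof that, on a bounded range with fixed end points, the variance of stochastic quantization under a Weibull density has a single stationary point, which is its minimizer. Stationarity says that the tail function has an averaging property, and Jensen's inequality shows that two different grids cannot both have it.

We leave two questions for future work. First, a quantitative form of Equation 5 might give convergence rates for iterative searches for the optimal points. Second, Equation 4 is specific to squared error, and it would be useful to have an equally short argument for general $L^r$ errors.

## References

Barrow, D. L., Chui, C. K., Smith, P. W., and Ward, J. D. Unicity of best mean approximation by second order splines with variable knots. *Mathematics of Computation*, 32:1131–1143, 1978.

Faghri, F., Tabrizian, I., Markov, I., Alistarh, D., Roy, D. M., and Ramezani-Kebrya, A. Adaptive gradient quantization for data-parallel SGD. In *Advances in Neural Information Processing Systems*, 2020.

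Fu, F., Hu, Y., He, Y., Jiang, J., Shao, Y., Zhang, C., and Cui, B. Don't waste your bits! Squeeze activations and gradients for deep neural networks via TinyScript. In *International Conference on Machine Learning*, PMLR 119, pp. 3304–3314, 2020.

Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

Jourdain, B. and Pagès, G. Optimal dual quantizers of 1D log-concave distributions: uniqueness and Lloyd like algorithm. *Journal of Approximation Theory*, 267, 2021. arXiv:2010.10816.

Kennan, J. Uniqueness of positive fixed points for increasing concave functions on $\mathbb R^n$: an elementary result. *Review of Economic Dynamics*, 4(4):893–899, 2001.

Krasnosel'skii, M. A. *Positive Solutions of Operator Equations*. Noordhoff, 1964.

Mease, D. and Nair, V. N. Unique optimal partitions of distributions and connections to hazard rates and stochastic ordering. *Statistica Sinica*, 16:1299–1312, 2006.

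Pagès, G. and Wilbertz, B. Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM Journal on Numerical Analysis*, 50(2):747–780, 2012.

Trushkin, A. V. Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. *IEEE Transactions on Information Theory*, 28(2):187–198, 1982.

Xu, A., Huo, Z., and Huang, H. Optimal gradient quantization condition for communication-efficient distributed training. *arXiv preprint arXiv:2002.11082*, 2020.

Yates, R. D. A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications*, 13(7):1341–1347, 1995.

## A. Proof of Theorem 2

Let $S(x)=\int_x^\infty p(y)\,dy$. Sections 3.2 and 3.4 use only that $p$ is integrable and positive on $(0,M)$, so they apply unchanged. It remains to exclude two stationary points $\boldsymbol r,\boldsymbol s$ with $r_j>s_j$ for some $j$.

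**Case (1).** Take $c,t,X,Y$ as in Section 3.3. Define $\Phi$ on $(0,1)$ by $\Phi(S(x))=S(cx)$ for $x>0$. Then $\Phi'(S(x))=c\,p(cx)/p(x)$. Both this ratio and $S$ are strictly decreasing in $x$, so $\Phi$ is strictly convex. Hence

$$S(r_t)=\mathbb E\,S(Y)\ge\mathbb E\,\Phi(S(X))>\Phi(\mathbb E\,S(X))=\Phi(S(s_t))=S(r_t),$$

a contradiction.

**Case (2).** Let $\delta=\max_j(r_j-s_j)>0$, and let $t$ be the smallest index attaining this maximum. Then $1\le t\le m-1$, $r_{t-1}<s_{t-1}+\delta$ and $r_{t+1}\le s_{t+1}+\delta$. Defining $X,Y$ as before, we have $Y<\min(X+\delta,M)$. Since $S$ is strictly decreasing on $[0,M]$ and zero afterwards, $S(Y)>S(X+\delta)$.

Define $\Phi$ on $(0,1)$ by $\Phi(S(x))=S(x+\delta)$ for $0<x<M$. This function is continuous and piecewise $C^1$, with $\Phi'(S(x))=p(x+\delta)/p(x)$ for $x\ne M-\delta$. By log-concavity this ratio is non-increasing in $x$, so $\Phi$ is convex. Hence

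$$S(r_t)=\mathbb E\,S(Y)>\mathbb E\,\Phi(S(X))\ge\Phi(\mathbb E\,S(X))=\Phi(S(s_t))=S(r_t),$$

again a contradiction. ∎
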